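# The Exact Price of a Step-Size Floor under Heavy-Tailed Noise and Hölder Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Clipping copes with heavy-tailed gradient noise by shrinking the step after a large sample has been seen. We determine how much shrinking is needed. We consider methods $x_{k+1}=x_k-P_kg_k$ in which the matrix $P_k$ may depend arbitrarily on the whole history, including $g_k$. Its eigenvalues must lie in $[\delta\eta_k,\eta_k]$, for a scalar $\eta_k$ chosen before $g_k$ is drawn. For nonconvex objectives with $s$-Hölder gradients and noise with a bounded $\alpha$-th moment, the best squared gradient norm that such a method can guarantee with $T$ samples is of order

$$T^{-\frac{2s(\alpha-1)}{(\alpha-1)+s(2\alpha-1)}}+\delta\,T^{-\frac{\alpha-1}{\alpha}},$$

uniformly in the floor $\delta\in[0,1]$. First, we show that $\delta$-regularized gradient clipping ($\delta$-GClip) attains this rate for all $s\in(0,1]$ and $\alpha\in(1,2]$. Second, we show that no adaptive rule avoids the second term, even with mini-batches, fixed momentum and an arbitrary output. Third, we show that the first term is unavoidable even when $\delta=0$. Thus plain SGD is optimal in this class when $\alpha\ge1+s$. When $\alpha<1+s$, the best rate at accuracy $\varepsilon$ is attainable exactly when $\delta=O(\varepsilon^{(1+s-\alpha)/(s\alpha)})$.

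## 1 Introduction

Large learning problems are usually solved by following noisy estimates of the gradient, an idea due to Robbins and Monro (1951). If the gradient is Lipschitz and the noise has finite variance, stochastic gradient descent (SGD) finds a point with $\|\nabla f\|\le\varepsilon$ from $O(\varepsilon^{-4})$ samples (Ghadimi and Lan, 2013). This is optimal (Arjevani et al., 2023).

The picture changes when the noise has only a moment of order $\alpha<2$. Gradient clipping (G-Clip) then attains the optimal complexity $\varepsilon^{-(3\alpha-2)/(\alpha-1)}$ (Zhang et al., 2020). SGD with deterministic nonincreasing steps needs the larger number $\varepsilon^{-2\alpha/(\alpha-1)}$ (Fatkhullin et al., 2025). This separation shows that adaptivity helps, but it does not say which kind of adaptivity is needed, or how much.

The $\delta$-GClip method of Tucat et al. (2025) makes the question quantitative. It clips, but never shrinks the step below a fraction $\delta$ of its nominal size. This floor underlies their training guarantee for wide deep networks. Similar floors appear in clamped versions of Adam (Luo et al., 2019) and in the eigenvalue bounds imposed on stochastic quasi-Newton methods (Bottou et al., 2018).

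Zaman and Mukherjee (2026) studied SGD, $\delta$-GClip and G-Clip under heavy-tailed noise and $s$-Hölder gradients. For $\delta>0$ their guarantees require $\alpha\ge1+s$. Their experiments suggest that $\delta$-GClip converges beyond this range, and they pose lower bounds as an open problem.

*We ask what a floor costs. Among all adaptive methods with floor $\delta$, what is the best possible rate, and which method attains it?*

**Organization.** Section 2 summarizes the answer and Section 3 defines the model. Section 4 analyzes $\delta$-GClip. Sections 5 and 6 prove the two matching lower bounds, and Section 7 concludes. Appendix A reviews related work. Appendices B–D prove the auxiliary lemmas.

## 2 Summary of Main Results

Let $L$ be the Hölder constant, $\Delta$ the initial gap and $\sigma$ the noise level. Throughout,

$$r=1+s,\qquad q=\frac{\alpha}{\alpha-1},\qquad N=\frac{\Delta L^{1/s}}{\varepsilon^{r/s}},\qquad S=\frac{\sigma}{\varepsilon},$$

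and

$$\mathcal T_0=NS^q,\qquad \mathcal T_1(\delta)=\big(\delta SN^{s/r}\big)^q=\Big(\frac{\delta\,\sigma\,(\Delta^sL)^{1/r}}{\varepsilon^2}\Big)^q.$$

**Theorem 2.1 (Informal Statement of Theorem 4.1).** *For all $s\in(0,1]$, $\alpha\in(1,2]$ and $\delta\in[0,1]$, $\delta$-GClip finds an $\varepsilon$-stationary point with $O(\mathcal T_0+\mathcal T_1(\delta))$ samples.*

**Theorem 2.2 (Informal Statement of Theorems 5.1 and 6.1).** *Every method with floor $\delta$ needs $\Omega(\mathcal T_0+\mathcal T_1(\delta))$ samples. The method may be randomized, use full-matrix preconditioners, adapt its steps and batch sizes, and output any point. Momentum $\omega$ replaces $\delta$ by $(1-\omega)\delta$ in this bound.*

So $\delta$-GClip, which is scalar and has no memory, is optimal among all methods with the same floor. Comparing the two terms, the floor costs nothing exactly when

$$\delta\lesssim\delta_*:=N^{\frac1{1+s}-\frac1\alpha}.$$

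### 2.1 Comparison with Existing Results

Put $\lambda=\frac{2s(\alpha-1)}{(\alpha-1)+s(2\alpha-1)}$. Solving for $\varepsilon$ gives $\varepsilon^2\asymp T^{-\lambda}+\delta T^{-(\alpha-1)/\alpha}$.

**Regime 1: $s=1$, $\alpha=2$.** Zaman and Mukherjee obtain $T^{-1/3}$ for $\delta$-GClip and attribute the loss to the floor. The true rate is $T^{-1/2}$ for every $\delta$.

**Regime 2: $s=1$, $\alpha<2$.** The rates at $\delta=0$ and $\delta=1$ are those of Zhang et al. and of Fatkhullin et al. The lower bound of the latter covers deterministic nonincreasing scalar steps. Ours shows that the same exponent binds every data-dependent matrix rule with a constant floor, or even an inverse polylogarithmic one.

**Regime 3: $s<1$, $\alpha\ge1+s$.** Here $\delta_*\ge1$, so SGD, $\delta$-GClip and G-Clip all attain $T^{-\lambda}$. This improves both clipping rates of Zaman and Mukherjee. It also improves their SGD rate $T^{-s/(1+s)}$ whenever $\alpha>1+s$.

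**Regime 4: $s<1$, $\alpha<1+s$.** Their G-Clip rate $T^{-\lambda}$ is optimal in our class. As their experiment suggested, $\delta$-GClip also converges, but a fixed floor eventually makes it polynomially slower. At their values $s=0.8$, $\alpha=1.3$, $\delta=0.1$, the two terms cross only near $T=10^{14}$ if constants are ignored.

| Regime | $\delta$-GClip in Zaman and Mukherjee | This work (upper and lower bound) |
|---|---|---|
| $s=1,\ \alpha=2$ | $T^{-1/3}$ | $T^{-1/2}$ |
| $s=1,\ \alpha<2$ | none | $T^{-\frac{2(\alpha-1)}{3\alpha-2}}+\delta T^{-\frac{\alpha-1}{\alpha}}$ |
| $s<1,\ \alpha\ge1+s$ | $T^{-\frac{2s(\alpha-1)}{(1+s)(2\alpha-1)}}$ | $T^{-\lambda}$ |
| $s<1,\ \alpha<1+s$ | none | $T^{-\lambda}+\delta T^{-\frac{\alpha-1}{\alpha}}$ |

*Table 1: Rates for the squared gradient norm. Ours are at a fixed confidence level; see also Remark 4.5.*

## 3 Mathematical Preliminaries

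**Assumption 1 (Objective).** The function $f:\mathbb R^d\to\mathbb R$ satisfies $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^s$ for all $x,y$. The starting point is $x_0=0$, and $f(0)-\inf f\le\Delta$.

**Assumption 2 (Oracle).** A call at $x$ returns $\nabla f(x)+\xi$. Conditionally on everything before the call, $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^\alpha\le\sigma^\alpha$.

**Definition 1 ($\delta$-GClip).** The update is $x_{k+1}=x_k-\eta\,\psi(g_k)$, where $g_k$ is one sample at $x_k$ and

$$\psi(g)=\min\{1,\max\{\delta,\gamma/\|g\|\}\}\,g.$$

The cases $\delta=0$ and $\delta=1$ are G-Clip and SGD.

**Definition 2 (Method with Floor $\delta$).** Fix a momentum $\omega\in[0,1)$ and set $m_{-1}=0$. In round $k$ the method does the following.

1. It chooses a batch size $b_k\ge1$ and a nominal step $0<\eta_k\le(\Delta/L)^{1/r}/\varepsilon$. If $\omega>0$, the nominal steps must be nonincreasing.
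2. It observes $b_k$ samples at $x_k$, with average $g_k$, and sets $m_k=\omega m_{k-1}+(1-\omega)g_k$.
3. It chooses a symmetric matrix with $\delta\eta_kI\preceq P_k\preceq\eta_kI$ and sets $x_{k+1}=x_k-P_km_k$.

After at most $T$ samples it outputs any point $\hat x\in\mathbb R^d$. Every choice may be randomized and may depend on $d$, on the problem parameters and on all observations so far.

The cap on $\eta_k$ tends to infinity as $\varepsilon\to0$. Besides $\delta$-GClip, the class contains:

- SGD with any step rule computed from earlier samples, for which $\delta=1$;
- RMSProp and Adam with coordinate-wise rates clamped to a fixed interval;
- quasi-Newton methods whose matrices have eigenvalues in a fixed interval.

**Normalization.** Let $\ell=(\varepsilon/L)^{1/s}$ and replace $f$ by $f(\ell\,\cdot)/(\varepsilon\ell)$. Then $L=\varepsilon=1$, the gap is $N$, the noise level is $S$, and the cap reads $\eta_k\le N^{1/r}$. We use these units from now on. The letters $c,C$ denote positive constants that depend only on $s$ and $\alpha$. We assume $N,S\ge C$, which means that $\varepsilon$ is small.

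## 4 Convergence of $\delta$-GClip for Every Floor and Tail Index

**Theorem 4.1.** *Under Assumptions 1 and 2, run $\delta$-GClip with the parameters of Remark 4.2. Then $T\le C(\mathcal T_0+\mathcal T_1(\delta))$. A uniformly random point $\hat x$ among $x_0,\dots,x_{T-1}$ satisfies $\|\nabla f(\hat x)\|\le1$ with probability at least $0.9$.*

**Remark 4.2 (Explicit Parameters).** With $\kappa=10^{-4}$ and a sufficiently small $c_0=c_0(s,\alpha)$, take

$$\gamma=2\Big(\frac{2S^\alpha}{\kappa}\Big)^{\frac1{\alpha-1}},\qquad \eta=\frac{c_0^{1/(\alpha-1)}N}{\max\{\mathcal T_0,\mathcal T_1(\delta)\}},\qquad T=\Big\lceil\frac{400N}{\eta}\Big\rceil.$$

### 4.1 Auxiliary Lemmas

The Hölder descent inequality charges $t^{1+s}$ for a step of length $t$, which is wasteful for short steps. We use a potential that charges them quadratically.

**Lemma 4.3 (Potential).** *Let $\mu=\kappa^{1/s}$, $h(t)=\min\{t^2/(2\mu),\,t^r\}$ and*

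$$\Phi(x)=\min_y\Big\{f(y)+\frac{\|x-y\|^2}{2\mu}\Big\}-\inf f.$$

*Then $\Phi\ge0$ and $\Phi(0)\le N$. For each $x$ there is a vector $p$ with $\|p-\nabla f(x)\|\le2\kappa(1+\|\nabla f(x)\|)$ and*

$$\Phi(x+v)\le\Phi(x)+\langle p,v\rangle+h(\|v\|)\qquad\text{for all }v.$$

**Lemma 4.4 (Clipped Noise).** *Fix $G\in\mathbb R^d$. Let $\xi$ be centered with $\mathbb E\|\xi\|^\alpha\le S^\alpha$, and put $\zeta=\psi(G+\xi)-\psi(G)$. Then*

$$\|\zeta\|\le\min\{\|\xi\|,\ \delta\|\xi\|+2\gamma\},\qquad\|\mathbb E\zeta\|\le\kappa(1+\|\psi(G)\|).$$

Both lemmas are proved in Appendix B.

### 4.2 Proof of Theorem 4.1

The bound on $T$ is immediate. For small $c_0$, the choice of $\eta$ gives $\eta\gamma\le1/4$, $2\eta/\mu\le\kappa$ and

$$(\eta S)^\alpha\le c_0\eta,\qquad(\delta\eta S)^\alpha N^{1-\alpha/r}\le c_0\eta.\tag{1}$$

**Noise estimates.** Condition on the past at step $k$. Let $G=\nabla f(x_k)$, take $\zeta$ as in Lemma 4.4, and put $t=\eta\|\zeta\|$. Then $\mathbb Et^\alpha\le c_0\eta$. Also $t\le\delta\eta\|\xi\|+1/2$, so $t>1$ implies $t\le2\delta\eta\|\xi\|$.

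Call the step *bad* if $t>N^{1/r}$. Let $\bar\zeta$ be $0$ on a bad step and $\zeta$ otherwise. By (1),

$$\mathbb P(\text{bad})\le\frac{(2\delta\eta S)^\alpha}{N^{\alpha/r}}\le\frac{4c_0\eta}{N},\qquad\mathbb E\|\zeta-\bar\zeta\|\le\frac{\mathbb Et^\alpha}{\eta}\le c_0\le\kappa.\tag{2}$$

For $t\le1$ we have $h(t)\le t^\alpha/(2\mu)$. For $1<t\le N^{1/r}$, whatever the sign of $r-\alpha$,

$$h(t)\le t^r\le t^\alpha+(2\delta\eta\|\xi\|)^\alpha N^{1-\alpha/r}.$$

Hence $\mathbb Eh(\eta\|\bar\zeta\|)\le(\frac1{2\mu}+5)c_0\eta\le\kappa\eta/4$.

**Single-step descent inequality.** Put $D_k=\|G\|\,\|\psi(G)\|=\langle G,\psi(G)\rangle$. Since $\|G\|\ge\|\psi(G)\|\ge\min\{\|G\|,\gamma\}$ and $\gamma\ge1$,

$$(1+\|G\|)(1+\|\psi(G)\|)\le4(1+D_k).$$

The two lemmas and (2) therefore give

$$\langle p,\psi(G)\rangle\ge D_k-8\kappa(1+D_k),\qquad\|p\|\,\|\mathbb E\bar\zeta\|\le16\kappa(1+D_k).$$

Moreover $h(t+t')\le4h(t)+4h(t')$, and $4h(\eta\|\psi(G)\|)\le\kappa\eta D_k$. Lemma 4.3 now yields

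$$\mathbb E\,\Phi\big(x_k-\eta(\psi(G)+\bar\zeta)\big)-\Phi(x_k)\le-\eta D_k+25\kappa\eta(1+D_k)\le-\frac\eta2D_k+\frac{\eta}{400}.\tag{3}$$

**Summation.** Let $E_k$ be the event that no step before $k$ is bad. On $E_{k+1}$, the point inside the expectation in (3) is $x_{k+1}$. Since $\Phi\ge0$,

$$\mathbb E[\Phi(x_{k+1})\mathbf 1_{E_{k+1}}]\le\mathbb E[\Phi(x_k)\mathbf 1_{E_k}]-\frac\eta2\mathbb E[D_k\mathbf 1_{E_k}]+\frac\eta{400}.$$

Summing over $k$ gives

$$\frac1T\sum_{k<T}\mathbb E[D_k\mathbf 1_{E_k}]\le\frac{2N}{\eta T}+\frac1{200}\le\frac1{100}.\tag{4}$$

By (2), $\mathbb P(E_T^c)\le4c_0\eta T/N\le1/100$. Finally, $\|\nabla f(x_k)\|>1$ implies $D_k>1$. So Markov's inequality bounds the failure probability by $0.02$. ∎

**Remark 4.5.** If $\alpha\ge1+s$ or $\delta=0$, then $h(t)\le(1+\frac1{2\mu})t^\alpha$ always holds, and no step needs to be declared bad. Then (4) holds without the indicators. This bounds the expected stationarity measures used by Zaman and Mukherjee.

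## 5 The Cost of a Floor for Every Adaptive Method

**Theorem 5.1.** *Consider any method with floor $\delta$, momentum $\omega$ and budget $T\le c\,\mathcal T_1((1-\omega)\delta)$. There are a dimension, an objective and an oracle satisfying Assumptions 1 and 2 for which $\mathbb P(\|\nabla f(\hat x)\|\le1)\le0.1$.*

The hard objective consists of straight ramps of height and length about $N$. Hölder smoothness lets the function change by $N$ over the much shorter distance $N^{1/r}$. So every point of a ramp can lie that close to the top of the next one. The floor forces the method to follow a large sample across this gap, and all its progress is lost. The new ramp slopes away from the old one, so no positive definite preconditioner can lead back.

### 5.1 Auxiliary Lemmas

Call $F:\mathbb R^n\to\mathbb R$ a *template* if it has the following two properties.

- **(T1)** $\nabla F$ is bounded and $(\frac12,s)$-Hölder, and $F(0)-\inf F\le N$.
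- **(T2)** For some $\theta_0>0$, we have $\|\nabla F(y)+\theta y\|>1$ whenever $|y_n|\le1$ and $0\le\theta\le\theta_0$.

Let $U=(u_1,\dots,u_n)$ be a uniformly random orthonormal frame in $\mathbb R^d$. For a radius $B$, put

$$f_U(x)=F(U^\top x)+\tfrac18(\|x\|-B)_+^r.$$

A *revealing procedure* answers calls while keeping a counter $J\le n$. At each call it first decides, from the past and fresh coins, whether to raise $J$ by one. It then computes its answer from the past, the coins, the query and $u_1,\dots,u_J$.

**Lemma 5.2 (Hidden Directions).** *Let $F$ be a template. Suppose a method makes at most $T$ calls to a revealing procedure, at points of norm at most $B_0$, where $B_0$ does not depend on $d$. One can choose $B\ge B_0$ and $d$ so that $f_U$ satisfies Assumption 1 and, with probability at least $0.95$:*

1. *every query $x$ has $|\langle u_i,x\rangle|\le1$ for all $i$ above the counter at the time of the query;*
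2. *if the final counter is below $n$, then $\|\nabla f_U(\hat x)\|>1$.*

**Lemma 5.3 (Ramps).** *Let $R=(C_1N)^{1/r}$ for a large constant $C_1$, and suppose $R\le N/300$. For $1\le j<n$ define*

$$K_j^\pm=\{y:\ R\le\pm y_j\le N/4,\ \ |y_i|\le1\text{ for }j<i<n\}.$$

*There is a function $W$ whose gradient on $K_j^\pm$ has $j$-th entry $\mp2$ and all other entries zero, such that $F(y)=W(y_1+R,y_2,\dots,y_n)$ is a template.*

The last lemma handles all adaptive schedules at once.

**Lemma 5.4 (Progress with Resets).** *Let $Y_0=0$ and $l_*>0$. At time $i$, a length $l_i\ge0$ is chosen from the past. With conditional probability $\min\{1,(l_i/l_*)^\alpha\}$ we set $Y_i=0$, and otherwise $Y_i=Y_{i-1}+l_i$. Then for every $D>0$,*

$$\mathbb P\Big(\max_{i\le T}Y_i\ge D\Big)\le C\,T\,(l_*/D)^q.$$

These lemmas are proved in Appendix C.

### 5.2 Proof of Theorem 5.1

Write $\delta'=(1-\omega)\delta$. If $\delta'<300R/N$, then $\mathcal T_1(\delta')\le CS^q\le C\mathcal T_0$, and Theorem 6.1 gives the claim. So assume $\delta'\ge300R/N$. Take the template of Lemma 5.3 with $n=T+2$. Note that $\eta_k\le R$.

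**The procedure.** We keep a current direction $e=\pm u_J$, starting from $J=1$ and $e=u_1$. Call round $k$ *active* if $\omega\|m_{k-1}\|\le3$. When $\omega=0$, every round is active. Put

$$A_k=\frac{7R}{\delta\eta_k},\qquad l_*=\frac{7R}{\delta'S}.$$

Give a sample the length $l=\eta_k/b_k$ if its round is active and has had no kick so far. Give it length $0$ otherwise.

A sample of length $l$ is a *kick* with probability $\min\{1,(l/l_*)^\alpha\}$. A kick draws $e'=\pm u_{J+1}$ with a fair sign, raises $J$, and returns

$$-2e-\frac{b_kA_k}{1-\omega}\,e'.$$

Every other sample returns $-2e$. At the end of a round with a kick, $e'$ becomes the current direction.

Each answer has conditional mean $-2e$. The noise of a kick has norm $Sl_*/l$, so the conditional $\alpha$-th moment is at most $S^\alpha$.

Let $Y$ be the total length of the samples since the last kick. By Lemma 5.4, the probability that $Y$ ever reaches $N/16$ is at most

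$$CT\Big(\frac{R}{\delta'SN}\Big)^q\le\frac{CT}{\mathcal T_1(\delta')}\le0.05.\tag{5}$$

**Motion after a kick.** Suppose round $k$ has a kick. The round is active, so $-m_k=A_ke'+v$ with $\|v\|\le5$. Until the next kick,

$$-m_{k+t}=\omega^t(A_ke'+v)+2(1-\omega^t)e',\qquad t\ge0.\tag{6}$$

If $\delta\eta I\preceq P\preceq\eta I$, then

$$\eta(\delta A_k-5)\le\langle e',P(A_ke'+v)\rangle\le\eta(A_k+5).$$

Since $\delta A_k\ge7$, each of these rounds moves the iterate by a nonnegative amount along $e'$. Round $k$ moves it by at least $7R-5\eta_k\ge2R$.

For an upper bound, put $z_t=\omega^t\eta_{k+t}(A_k+5)$. Then $z_t\le12\omega^tR/\delta$, using that the nominal steps are nonincreasing when $\omega>0$. Round $k$ advances by at most $z_0$, and round $k+t$ by at most $z_t+2\eta_{k+t}$.

If round $k+t$ is inactive, (6) gives $3<\omega^t(A_k+5)+2$, so $\eta_{k+t}\le z_t$. The nominal steps of the active rounds are counted in $Y$. The total advance along $e'$ is therefore at most

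$$3\sum_{t\ge0}z_t+2Y\le\frac{36R}{\delta'}+2Y.\tag{7}$$

Before the first kick, $-m_t=2(1-\omega^{t+1})u_1$. All these rounds are active, and the advance along $u_1$ lies in $[0,2Y]$.

**The method stays on the ramps.** By the same formulas, every step has norm at most $14R/\delta$. So Lemma 5.2 applies with $B_0=14RT/\delta$. By (5), with probability at least $0.9$ its conclusions hold and $Y<N/16$ throughout. We work on this event.

The shifted first coordinate stays in $[R,R+N/8]$ until the first kick. Just before any kick, $|\langle e',x\rangle|\le1$. From the next round until the following kick, (7) gives

$$R\le2R-1\le\langle e',x\rangle\le1+\frac{36R}{\delta'}+\frac N8\le\frac N4.$$

All later coordinates have absolute value at most $1$. So every query lies on the ramp of the current direction $e$, and $\nabla f_U=-2e$ there. The final counter is at most $T+1<n$, so $\|\nabla f_U(\hat x)\|>1$.

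**The oracle.** For fixed $U$, let the oracle follow the procedure as long as $\nabla f_U=-2e$ at the query, and return exact gradients afterwards. It satisfies Assumption 2 and agrees with the procedure on the event above. Averaging over $U$ gives a fixed frame for which the method fails with probability at least $0.9$. ∎

**Remark 5.5.** Suppose the nominal step is constant, $b_k=1$ and $\omega=0$. Then the size and probability of a kick are constant, and $e$ is determined by the ramp containing the query. In this case the law of the noise can be taken to depend on the query point alone.

## 6 The Lower Bound without a Floor

**Theorem 6.1.** *The conclusion of Theorem 5.1 holds for every $\delta\in[0,1]$ and $\omega\in[0,1)$ when $T\le c\,\mathcal T_0$.*

For $s=1$ this is the known argument of Arjevani et al. (2023) and Zhang et al. (2020). Their chain does not extend directly to $s<1$. Its gradient can change by $\sqrt n$ over a distance $\sqrt n$, so its Hölder constant grows with its length $n$. We avoid this by arranging the coordinates in a binary tree with one spatial scale per level.

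### 6.1 Auxiliary Lemma

Write $F^{[j]}(y)=F(y_1,\dots,y_j,0,\dots,0)$.

**Lemma 6.2 (A Hölder Chain).** *There is a template $F$ with $n\ge cN$ and the following property. If $j<n$ and $|y_i|\le1$ for all $i>j$, then*

$$\nabla F(y)=\nabla F^{[j+1]}(y),\qquad\|\nabla F(y)-\nabla F^{[j]}(y)\|\le C_2.$$

The proof is in Appendix D.

### 6.2 Proof of Theorem 6.1

Let $p=(2C_2^\alpha/S^\alpha)^{1/(\alpha-1)}\le1$. At a query with $\|x\|\le B$, put $y=U^\top x$. Let $j$ be the last index with $|y_j|>1$, or $0$ if there is none. If $j<n$, draw $Z\sim\mathrm{Bernoulli}(p)$ and return

$$U\Big(\nabla F^{[j]}(y)+\frac Zp\big(\nabla F^{[j+1]}(y)-\nabla F^{[j]}(y)\big)\Big).$$

At all other queries, return the exact gradient. By Lemma 6.2 this oracle is unbiased, and its noise has $\alpha$-th moment at most $2C_2^\alpha p^{1-\alpha}=S^\alpha$.

Compare it with the revealing procedure whose counter $J$ counts the draws with $Z=1$. The procedure uses the same formula, but computes $j$ from $y_1,\dots,y_J$ only, and it stops if $J=n$. Its answers are bounded independently of $d$, and hence so are the iterates. Thus Lemma 5.2 applies, and on its event the oracle and the procedure agree.

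By Markov's inequality, the counter reaches $n$ with probability at most $pT/n$. This is at most $0.05$ when $T\le cNS^q$. Averaging over $U$ finishes the proof. ∎

## 7 Conclusion and Future Directions

At a fixed confidence level, the sample complexity of methods with floor $\delta$ is $\Theta(\mathcal T_0+\mathcal T_1(\delta))$, and $\delta$-GClip attains it. Within this class, the only way to beat the exponent of SGD is to allow a polynomially large range of step sizes. That helps precisely when $\alpha<1+s$.

Several questions remain. Our bound weakens when the momentum tends to $1$ as $\varepsilon\to0$, and we do not know whether this loss is real. We have not determined the sharp dependence on the confidence level. Our hard instances are high-dimensional, so a floor may cost less in fixed dimension.

## Appendix A: Literature Review

**Heavy-tailed noise.** The closest result is that of Fatkhullin et al. (2025). For $s=1$ they prove the upper bound $\mathcal T_1(1)$ for SGD, with a matching lower bound for deterministic nonincreasing steps. They also track the confidence level, which we do not. Drori and Shamir (2020) gave earlier SGD-specific lower bounds under finite variance.

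Liu and Zhou (2025) attain the optimal rate by normalization, which has no floor. Fang et al. (2026) compare normalization with clipping for preconditioned SGD. Chezhegov et al. (2025) show that AdaGrad and Adam can depend poorly on the confidence level. We know of no earlier bound that quantifies the effect of a floor.

**Hölder gradients.** Besides Zaman and Mukherjee (2026), Fatkhullin et al. treat SGD at $\alpha=1+s$ under a non-central moment bound. Yamada et al. (2026) treat momentum when $\alpha\ge1+s$.

**Borrowed techniques.** The use of the Moreau envelope as a potential follows Davis and Drusvyatskiy (2019). Treating a Hölder function as approximately smooth goes back to Devolder et al. (2014). Hiding directions by a random rotation follows Woodworth and Srebro (2016) and Carmon et al. (2020), and our chain for $s=1$ is a variant of the latter's. The Bernoulli oracle of Section 6 is due to Arjevani et al. (2023), and was adapted to heavy tails by Zhang et al. (2020).

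## Appendix B: Proofs of Lemmas Needed for Theorem 4.1

### B.1 Proof of Lemma 4.3

Clearly $0\le\Phi\le f-\inf f$. A minimizer $y$ exists, and it satisfies $p:=(x-y)/\mu=\nabla f(y)$.

In the definition of $\Phi(x+v)$, the trial point $y$ gives the remainder $\|v\|^2/(2\mu)$. The trial point $y+v$ gives the remainder $\|v\|^r/r$, by the Hölder descent inequality. Together these prove the bound with $h$.

With $G=\nabla f(x)$,

$$\|p-G\|\le(\mu\|p\|)^s\le\kappa(1+\|p\|)\le\kappa(1+\|G\|+\|p-G\|).$$

Rearranging gives the remaining claim. ∎

### B.2 Proof of Lemma 4.4

The map $\psi$ is continuous. On its three regions, its Jacobian is $I$, a projection times $\gamma/\|g\|\le1$, or $\delta I$. So $\psi$ is $1$-Lipschitz. Also $\|\psi(g)-\delta g\|\le\gamma$. These two facts give the bound on $\|\zeta\|$.

If $\|G\|\le\gamma/2$, then $\zeta=\xi$ whenever $\|\xi\|\le\gamma/2$. Hence

$$\|\mathbb E\zeta\|=\|\mathbb E(\zeta-\xi)\|\le2\,\mathbb E\big[\|\xi\|\mathbf 1_{\|\xi\|>\gamma/2}\big]\le2S^\alpha(\gamma/2)^{1-\alpha}=\kappa.$$

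Otherwise $\|\mathbb E\zeta\|\le S\le\kappa\gamma/2\le\kappa\|\psi(G)\|$. ∎

## Appendix C: Proofs of Lemmas Needed for Theorem 5.1

### C.1 Proof of Lemma 5.2

Let $\Gamma=1+\sup\|\nabla F\|$ and $B=\max\{B_0,\Gamma/\theta_0\}$.

The radial term of $f_U$ has gradient $\frac r8\|v\|^{s-1}v$, where $v$ is $x$ minus its projection onto the ball of radius $B$. The map $x\mapsto v$ is $1$-Lipschitz, and $v\mapsto\|v\|^{s-1}v$ is $(2,s)$-Hölder. The radial term is also nonnegative and vanishes at $0$. With (T1), this gives Assumption 1.

Suppose $\|\nabla f_U(x)\|\le1$, and write the gradient of the radial term as $\theta x$. Then $\theta\|x\|\le\Gamma$. This forces $\theta\le\theta_0$ and $\|x\|\le B_1:=B+(8\Gamma)^{1/s}$. For $y=U^\top x$ we have $U^\top\nabla f_U(x)=\nabla F(y)+\theta y$. So (T2) forces $|\langle u_n,x\rangle|>1$.

Given the history of the procedure, each $u_i$ with $i>J$ is uniform on the unit sphere orthogonal to $u_1,\dots,u_J$. For a point $x$ chosen from that history with $\|x\|\le B_1$, Chebyshev's inequality gives

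$$\mathbb P(|\langle u_i,x\rangle|>1)\le B_1^2/(d-n).$$

Apply this to every query, and to the output when $\|\hat x\|\le B_1$. The total failure probability is at most $(T+1)nB_1^2/(d-n)$, which is below $0.05$ for large $d$. ∎

### C.2 Proof of Lemma 5.3

The sets $K_j^\pm$ are closed and convex, and they do not constrain $y_n$. Any two of them are at distance at least $R-1\ge R/2$.

For each such set $K$, take two cutoffs with values in $[0,1]$, each a fixed smooth function of $\operatorname{dist}(y,K)^2/R^2$:

- $\varphi_K$ equals $1$ within distance $R/8$ of $K$ and vanishes beyond distance $R/5$;
- $\tilde\varphi_K$ equals $1$ within distance $R/16$ of $K$ and vanishes beyond distance $R/8$.

The squared distance to a convex set has a $2$-Lipschitz gradient. So both cutoffs have gradients of norm at most $C/R$, with Lipschitz constant $C/R^2$, independently of $n$. Cutoffs of different sets have disjoint supports. Define

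$$W(y)=\sum_{j,\pm}\varphi_{K_j^\pm}(y)\,(N\mp2y_j)+2R\Big(1-\sum_K\tilde\varphi_K(y)\Big)\sin\frac{y_n}R.$$

Near $K_j^\pm$ we have $W=N\mp2y_j$, which gives the stated gradient.

**(T1).** On the support of $\varphi_{K_j^\pm}$ we have $0\le N\mp2y_j\le N$. Since $R\le N$, the gradient of $W$ has norm at most $CN/R$ and Lipschitz constant at most $CN/R^2$. Its Hölder constant is therefore at most

$$C(N/R)^{1-s}(N/R^2)^s=CN/R^r\le\tfrac12$$

for large $C_1$. Also $F(0)=N-2R$ and $W\ge-2R$, so the gap is at most $N$.

**(T2).** Let $|y_n|\le1$. If $y$ is within distance $R/8$ of some $K_j^\pm$, then $|\partial_jW|\ge2-C/R\ge7/4$ and $|y_j|\le N$. Otherwise $\partial_nW=2\cos(y_n/R)\ge7/4$. After the shift, $F$ thus has a partial derivative of size at least $7/4$ in a coordinate of size at most $2N$. So $\theta_0=1/(4N)$ works. ∎

### C.3 Proof of Lemma 5.4

Put $a=\alpha-1$ and $\bar l=a^{-1/\alpha}l_*$. Suppose $\pi=(l/l_*)^\alpha<1$. Hölder's inequality with exponents $q$ and $\alpha$ gives

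$$(y+l)^q\le(y^q+\bar l^{\,q})\big(1+(l/\bar l)^\alpha\big)^{1/a}=(y^q+\bar l^{\,q})(1+a\pi)^{1/a}\le(y^q+\bar l^{\,q})\exp(\pi).$$

Since $(1-\pi)\exp(\pi)\le1$, it follows that

$$\mathbb E[Y_i^q\mid\text{past}]\le Y_{i-1}^q+\bar l^{\,q}.$$

This also holds when $l_i\ge l_*$, because then $Y_i=0$. Stop the process when it first reaches $D$. The stopped value at time $T$ has $q$-th moment at most $T\bar l^{\,q}$, and Markov's inequality gives the claim. ∎

## Appendix D: Proof of the Lemma Needed for Theorem 6.1

Let $\chi(t)=\sin^2(\pi(t-1)/8)$ on $[1,5]$, extended by $0$ on the left and by $1$ on the right. Its derivative is Lipschitz, and

$$\chi(3)=\tfrac12,\qquad\chi'\ge\tfrac12\min\{\chi,1-\chi\},\qquad\chi'\ge\tfrac1{10}\ \text{ on }[\tfrac32,3].$$

Also $\arctan'\ge1/10$ on $[-3,3]$.

For $n$ a power of two, we first construct $H:\mathbb R^n\to\mathbb R$ with four properties.

- **(a)** $\sup H-\inf H\le Cn$, and all partial derivatives of $H$ are nonnegative.
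- **(b)** $\nabla H$ is bounded and $(C,s)$-Hölder.
- **(c)** On the set where $|y_i|\le1$ for all $i>j$, we have $H=H^{[j]}+w\arctan y_{j+1}$. Here $w$ depends only on $y_1,\dots,y_j$, with $0\le w\le1$ and $\|\nabla w\|\le C$.
- **(d)** If $|y_n|\le1$ and all $y_i\ge-3$, then $\partial_iH(y)\ge c$ for some $i$ with $|y_i|\le5n$.

**The case $s=1$.** Take

$$H=\arctan y_1+\sum_{i=2}^n\chi(y_{i-1})(2+\arctan y_i).$$

Properties (a) and (c) are immediate. The Hessian is tridiagonal with bounded entries, which gives (b). For (d), use the first $i$ with $y_i\le3$.

**The case $s<1$.** Put $\rho_l=2^{l/r}$ and $\nu_l=(\rho_l/2^l)^{1/2}$. The numbers $\nu_l$ are summable. Define

$$O_0=\pi,\qquad\beta_l=O_{l-1}+\rho_l/\nu_l,\qquad O_l=O_{l-1}+\beta_l+\rho_l.$$

Then $O_l/2^l-O_{l-1}/2^{l-1}=\nu_l+\nu_l^2$, so $O_l\le C2^l$.

Consider the binary tree of dyadic intervals $I\subseteq\{1,\dots,n\}$. An interval with $2^l$ elements has level $l$. Write $y_I$ for $y_{\max I}$. For a leaf, set $H_{\{i\}}=\arctan y_i$. For an interval of level $l\ge1$ with left half $I'$ and right half $I''$, set

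$$H_I=(1-\chi_I)H_{I'}+\chi_I\,(H_{I''}+\beta_l)+\rho_l\,\chi(y_I/\rho_l),\qquad\chi_I=\chi(y_{I'}/\rho_{l-1}).$$

Let $H$ be the function at the root. Let $w_I$ be the product of the factors on the path from the root to $I$, where an ancestor $A$ contributes $1-\chi_A$ for a left turn and $\chi_A$ for a right turn.

*Proof of (a).* By induction, $-\pi/2\le H_I\le-\pi/2+O_l$. Hence

$$H_{I''}+\beta_l-H_{I'}\ge\rho_l/\nu_l.\tag{8}$$

So every term obtained by differentiating the recursion is nonnegative.

*Proof of (b).* Unrolling the recursion gives $H=\sum_Iw_IV_I$. Here $V_I=\beta_l\chi_I+\rho_l\chi(y_I/\rho_l)$ for $l\ge1$, and $V_{\{i\}}=\arctan y_i$. At level $l$, the value, gradient and almost-everywhere Hessian of $V_I$ are bounded by

$$C2^l,\qquad C2^l/\rho_l,\qquad C2^l/\rho_l^2.\tag{9}$$

Let $H^{(l)}$ be the sum of $w_IV_I$ over level $l$. It is built from these $V_I$ by successive convex combinations, with weights at the scales $\rho_j$, $j\ge l$.

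Suppose two functions have bounds $(M_0,M_1,M_2)$ on value, gradient and Hessian. Their combination at scale $\rho_j$ has bounds

$$\big(M_0,\ \ M_1+CM_0/\rho_j,\ \ M_2+CM_1/\rho_j+CM_0/\rho_j^2\big).$$

The increments form geometric series, so $H^{(l)}$ also obeys (9). Since $2^l=\rho_l^{1+s}$ and $0<s<1$,

$$\|\nabla H(y)-\nabla H(y')\|\le C\sum_l\min\{\rho_l^s,\ \rho_l^{s-1}\|y-y'\|\}\le C\|y-y'\|^s.$$

*Proof of (c).* On the given set, every $\chi$ evaluated at a coordinate above $j$ vanishes. The path to a leaf $i>1$ has a right turn governed by $y_{i-1}$, so leaves beyond $j+1$ have weight zero. The only remaining dependence on coordinates above $j$ is the term $w_{\{j+1\}}\arctan y_{j+1}$. Finally, $\|\nabla w_{\{j+1\}}\|\le C\sum_l\rho_l^{-1}\le C$.

*Proof of (d).* Take $c<1/20$ with $4c\sum_l\nu_l\le1/2$, and suppose that (d) fails. Descend from the root, always choosing a child whose factor is at least $1/2$.

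At the node $I$ of level $l$ on this path, put $t_l=\min\{\chi_I,1-\chi_I\}$. If $t_l>0$, then $|y_{I'}|\le5n$, and (8) gives

$$c>\partial_{\max I'}H\ge\frac{w_I\,t_l}{2\nu_l}.$$

So $t_l\le4c\nu_l$ as long as $w_I\ge1/2$. By induction, every weight on the path is at least $1-4c\sum_l\nu_l\ge1/2$.

Let $i$ be the leaf reached. If $i=n$, then $\partial_nH\ge1/20$, a contradiction. Otherwise, let $l$ be the level of the last left turn. Then $-3\le y_i\le3\rho_{l-1}$, and $i$ is the largest element of the path's nodes at levels $0,\dots,l-1$.

The leaf term has slope at least $1/10$ on $[-3,3]$. For $1\le j<l$, the term $\rho_j\chi(y_i/\rho_j)$ has slope at least $1/10$ on $[3\rho_{j-1},3\rho_j]$, because $\rho_j\le2\rho_{j-1}$. One of these intervals contains $y_i$. So again $\partial_iH\ge1/20$, a contradiction.

**From $H$ to a template.** In both cases, put

$$Q(y)=\sqrt{1+\operatorname{dist}\big(y,[-2,\infty)^n\big)^2},\qquad F_0=Q-H.$$

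The gradient of $Q$ is bounded and Lipschitz with absolute constants, so it is $(C,s)$-Hölder. Also, $Q$ is unchanged when a coordinate varies in $[-2,\infty)$. Hence (c) gives the chain property of Lemma 6.2 for $F_0$.

Now let $|y_n|\le1$ and $0\le\theta\le c/(10n)$.

- If all $y_i\ge-3$, take $i$ from (d). Since $\partial_iQ\le0$, we get $\partial_iF_0+\theta y_i\le-c/2$.
- If some $y_i<-3$, then $\|\nabla Q\|\ge1/\sqrt2$. On the support of $\nabla Q$, the vectors $\nabla Q$, $-\nabla H$ and $\theta y$ all have nonpositive entries.

In either case $\|\nabla F_0(y)+\theta y\|\ge c/2$.

Finally, set $F(y)=(4\Lambda/c)F_0(y/\Lambda)$ for a constant $\Lambda\ge1$. Then (T2) holds and the chain property is preserved. The Hölder constant is $O(\Lambda^{-s})$, which is at most $1/2$ for large $\Lambda$. The gap is at most $Cn$, so taking $n$ to be the largest power of two with $Cn\le N$ gives (T1). ∎
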